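# SHARP GRADIENT ERROR BOUNDS FOR RESTRICTED POLICY SETS IN MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mechanism parameters of a Markov game can be optimized by differentiating a quantal response equilibrium computed on a restricted set of policies. The existing guarantee for this surrogate gradient needs a payoff gap and a contractive response map, and its constant grows with the number of omitted policies. We remove both assumptions and determine the exact order of the worst-case error. Let $\lambda$ be the rationality level and $\kappa$ the condition number of the equilibrium, which is $1$ in every zero-sum game. A restricted set that omits a small logit mass $\delta$ has worst-case gradient error $\Theta(\kappa^3\lambda^3\delta)$. A reweighted set of $K$ suitably sampled policies has error $O(\kappa^3\lambda^2/\sqrt K)$, however large the policy space is. For zero-sum and monotone general-sum games, we construct such a set with a logit-response oracle, and gradient descent then has no error floor. A matching lower bound shows that $\Theta(\lambda^4/\varepsilon^2)$ generated policies are necessary and sufficient for an $\varepsilon$-accurate gradient in zero-sum games.

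## 1 INTRODUCTION

A designer who changes the rewards or transitions of a Markov game must anticipate how the players adapt. When they play a quantal response equilibrium (QRE) over policies, implicit differentiation gives the gradient of the designer's objective. The formula has one unknown per policy, so in practice it is evaluated on a small set, such as one generated by Policy Space Response Oracles (PSRO; Lanctot et al., 2017).

Anonymous (2026) introduced this method as ECMPO and bounded its gradient error by $C_{\rm loc}e^{-\lambda\Delta}$. Their theorem assumes that, throughout a neighborhood of the equilibrium, every omitted policy is suboptimal by $\Delta>0$ and the logit response map is a contraction. Contraction already fails in matching pennies with payoffs $\pm1$ once $\lambda\ge1$. Moreover, $C_{\rm loc}$ grows with the number of omitted policies, so the bound gives no information about a small set in a huge game.

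We make two contributions. **Sharp error for a given set:** for the same surrogate gradient, we prove a bound with no gap and no contraction. It implies the earlier bound and is optimal in all three of its parameters (Theorems 1 and 5). **Optimal number of policies:** after reweighting, a sampled set whose size is independent of the game size and of the parameter dimension gives an accurate gradient (Theorems 2 and 3). In zero-sum games, no algorithm can use fewer policies by more than a constant factor (Theorem 6).

## 2 RELATED WORK

**Differentiating Through Equilibria** Ling et al. (2018) differentiate the QRE of explicitly given zero-sum games. Wang et al. (2023) and Zheng et al. (2026) study bilevel optimization over zero-sum Markov games with statewise regularization. They work with policy parameters and do not address restricted policy sets. The closest work is Anonymous (2026), whose setting and descent argument we adopt. We know of no other bound on the restricted gradient.

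**Approximating Games by Small Strategy Sets** Sampling gives approximate Nash equilibria with support logarithmic in the number of strategies (Lipton et al., 2003). In zero-sum games, sampled logit responses find them (Grigoriadis & Khachiyan, 1995). Exact best responses can make the double oracle method exponentially slow (Zhang & Sandholm, 2024), and perturbed responses can help (Dziwoki & Horčík, 2025). These results concern exploitability rather than derivatives. Osawa (2026) studies a different effect of sampling, in which agents observe only a few opponents.

**Techniques** Our weights are the correction for sampled alternatives of McFadden (1978), placed inside an equilibrium. The approximate inverse in Appendix C is a device from the theory of Nyström discretization (Anselone, 1971). Rigollet & Stromme (2025) prove analogous dimension-free rates for entropic optimal transport. Our warm start is stochastic fictitious play (Hofbauer & Sandholm, 2002), analyzed with the relative-entropy argument for regularized mirror descent (Sokota et al., 2023).

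## 3 PROBLEM SETTING

**Policy-Space Game** Player $i\in\{1,2\}$ has a finite policy set $\Pi_i$. Under a parameter $\theta\in\mathbb R^d$, a policy pair $(a,b)$ yields utilities $U_i(a,b;\theta)$ and a designer cost $f(a,b;\theta)$, all continuously differentiable in $\theta$. As in the earlier analysis, these quantities and their gradients are evaluated exactly, and restricted games are solved exactly. We write $|\cdot|$ for the Euclidean norm and a dot for $\nabla_\theta$.

**Assumption 1.** *We have $\lambda\ge1$, and $|U_i|,|f|,|\dot U_i|,|\dot f|\le1$ at the parameter under consideration.*

This is a normalization, obtained by rescaling $f$, $\theta$, and the utilities together with $\lambda$.

Let $\Omega=\Pi_1\sqcup\Pi_2$, and call $\Pi_1,\Pi_2$ its blocks. A *profile* is a nonnegative measure on $\Omega$ with mass one on each block. For a measure $\mu$, let $\mu_i$ be its restriction to $\Pi_i$ and $\mathsf N(\mu)$ its normalization to a profile. For a function $u$, let $\mu u$ be the product measure $a\mapsto\mu(a)u(a)$, let $\langle\mu,u\rangle=\sum_a\mu(a)u(a)$, and let $\|u\|_\mu^2=\langle\mu,|u|^2\rangle$. A kernel $A$ acts on measures by $(A\mu)(a)=\sum_bA(a,b)\mu(b)$.

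For $a\in\Pi_1$ and $b\in\Pi_2$, set $k(a,b)=U_1(a,b)$, $k(b,a)=U_2(a,b)$, and $f(b,a)=f(a,b)$. Both kernels vanish within blocks. Then $k\sigma$ lists the payoffs of all policies against $\sigma$, and the designer's objective is $F=\frac12\langle\sigma,f\sigma\rangle$.

**Weighted Quantal Response Equilibrium** Let $m\ge0$ be weights that are nonzero on each block. An *$m$-QRE* is a fixed point of
$$\Phi_m(\sigma)=\mathsf N(me^{\lambda k\sigma}).$$
The choice $m\equiv1$ gives a full QRE $\sigma_\Pi$ (McKelvey & Palfrey, 1995), and we then write $\Phi$. The indicator of $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$ gives the restricted QRE $\sigma_{\mathcal S}$ of ECMPO.

General-sum games may have several equilibria, so we need a way to match them. An $m$-QRE $\sigma'$ is *$\rho$-adjacent* to a profile $\sigma$ if $e^{-\rho}\Phi_m(\sigma)\le\sigma'\le e^{\rho}\Phi_m(\sigma)$.

**Gradient and Condition Number** Let $P_\sigma u=u-\langle\sigma_i,u\rangle$ on $\Pi_i$. Define
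$$\mathcal J_\sigma u=\lambda P_\sigma k(\sigma P_\sigma u),\qquad \kappa(\sigma)=\|(I-\mathcal J_\sigma)^{-1}\|_{L^2(\sigma)}\ge1 .$$
At an $m$-QRE, the Jacobian of $\Phi_m$ sends a tangent vector $\sigma u$ to $\sigma\mathcal J_\sigma u$. The QRE is *regular* if $\kappa(\sigma)<\infty$. By the implicit function theorem, a regular QRE lies on a differentiable branch, with $m$ held fixed. Along this branch, $w=\nabla_\theta\log\sigma$ and the gradient $G$ of $F$ satisfy
$$(I-\mathcal J_\sigma)w=\lambda P_\sigma\dot k\sigma,\qquad G(\sigma)=\tfrac12\langle\sigma,\dot f\sigma\rangle+\langle\sigma,f(\sigma w)\rangle. \tag{1}$$
In particular, $\|w\|_\sigma\le\sqrt2\kappa(\sigma)\lambda$ and $|G(\sigma)|\le3\kappa(\sigma)\lambda$.

Call the game *monotone* if
$$\gamma:=\frac\lambda2\min_{g_1,g_2}\max_{a,b}|U_1(a,b)+U_2(a,b)-g_1(a)-g_2(b)|<1 .$$
Zero-sum games have $\gamma=0$ for every $\lambda$. All general-sum games covered by the uniqueness condition of Anonymous (2026, Proposition 5) are monotone.

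**Proposition 1** In a monotone game, each $m$ has exactly one $m$-QRE, and it satisfies $\kappa(\sigma)\le1/(1-\gamma)$.

The standard proof is in Appendix A.

## 4 GRADIENT APPROXIMATION BY RESTRICTED POLICY SETS

### 4.1 ERROR OF A GIVEN POLICY SET

Let $\mathcal R_i=\Pi_i\setminus\mathcal S_i$. The *omitted mass* of a restricted QRE is
$$\delta=\sum_{i=1}^2\frac{\sum_{a\in\mathcal R_i}e^{\lambda k\sigma_{\mathcal S}(a)}}{\sum_{a\in\mathcal S_i}e^{\lambda k\sigma_{\mathcal S}(a)}} .$$

**Theorem 1 (Gradient Error Without Gap or Contraction):** There are universal constants $c_0,c,C>0$ with the following property. If $\kappa(\sigma_{\mathcal S})\le\kappa$ and $\delta\le c/(\kappa\lambda)^2$, then exactly one full QRE $\sigma_\Pi$ is $(c_0/\kappa)$-adjacent to $\sigma_{\mathcal S}$. It is regular, and
$$|G(\sigma_\Pi)-G(\sigma_{\mathcal S})|\le C\kappa^3\lambda^3\delta .$$
In a monotone game, with $\kappa=1/(1-\gamma)$, the error is at most $C\min\{\kappa\lambda,\kappa^3\lambda^3\delta\}$ for every $\mathcal S$.

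A gap $\Delta$ at the single point $\sigma_{\mathcal S}$ gives $\delta\le(|\mathcal R_1|+|\mathcal R_2|)e^{-\lambda\Delta}$. Exponential decay in the gap therefore holds in all zero-sum games at all rationality levels. Appendix B proves the theorem and recovers the earlier bound from it.

### 4.2 ERROR OF A SAMPLED POLICY SET

We always have $\delta\ge e^{-2\lambda}|\mathcal R_i|/|\mathcal S_i|$. For fixed $\lambda$, a small omitted mass thus requires a constant fraction of all policies. The next theorem allows almost all of the mass to be omitted.

Given a profile $q$, draw $K$ policies from $q_1$ and $K$ from $q_2$, all independently. Give each occurrence of a policy $a$ the weight $1/q(a)$, and call the resulting weights $m$.

**Theorem 2 (Gradient Error of a Sampled Set):** For each $B\ge1$ there are $c_0,C>0$, depending only on $B$, with the following property. Suppose that $\kappa(\sigma_\Pi)\le\kappa$, $\sigma_\Pi\le Bq$, and $K\ge C\kappa^4\lambda^4$. With probability at least $0.95$, exactly one $m$-QRE $\sigma'$ is $(c_0/\kappa)$-adjacent to $\sigma_\Pi$, it is regular, and
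$$|G(\sigma')-G(\sigma_\Pi)|\le C\kappa^3\lambda^2/\sqrt K .$$

The proof is in Appendix C. The uniform profile always qualifies with $B=e^{2\lambda}$, so the theorem covers every regular QRE of every general-sum game.

### 4.3 CONSTRUCTING THE POLICY SET

A *logit-response oracle* takes a player, a parameter $\theta$, a rationality level in $[0,\infty]$, and an opponent mixture over previously generated policies. It returns one policy drawn from the logit response. Level $0$ returns a uniform policy and needs no opponent. Level $\infty$ returns a uniformly random best response. At a finite positive level, a call amounts to a best response under independent Gumbel payoff shocks.

Start from a pure profile $\tau_0$, and write $\mathbf 1_a$ for a point mass. All responses below use level $\lambda$.

1. **Warm start.** For $t=0,\dots,K-1$, draw $(a_t,b_t)$ from $\Phi(\tau_t)$. Set $\tau_{t+1}=(1-\eta_t)\tau_t+\eta_t(\mathbf 1_{a_t}+\mathbf 1_{b_t})$, where $\eta_t=2\kappa/(t+2\kappa)$.
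2. **Baseline.** Draw $K$ pairs from $\Phi(\tau_K)$, and let $\tau$ be their empirical profile.
3. **Restricted game.** Draw $K$ pairs from $\Phi(\tau)$. Give each occurrence of $a$ the weight $e^{-\lambda k\tau(a)}$, and return the gradient (1) of this weighted game.

**Theorem 3 (Number of Policies):** In a monotone game, let $\kappa\ge1/(1-\gamma)$ and $\varepsilon\in(0,1]$. If $K\ge C\kappa^6\lambda^4/\varepsilon^2$ for a universal $C$, then the output is within $\varepsilon$ of $G(\sigma_\Pi)$ with probability at least $0.9$. The procedure generates $6K+2$ policies.

### 4.4 CONVERGENCE ANALYSIS

Write $F(\theta)$ for the objective at the full QRE.

**Theorem 4 (Convergence Without an Error Floor):** Suppose that Assumption 1 and $\gamma\le1-1/\kappa$ hold for all $\theta$, and that $F$ is $L_{\rm up}$-smooth. Let $0<\eta\le1/L_{\rm up}$ and $\varepsilon,p\in(0,1)$. There are restricted gradients $\hat g_t$ such that the iterates $\theta_{t+1}=\theta_t-\eta\hat g_t$ satisfy
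$$\frac1T\sum_{t<T}|\nabla F(\theta_t)|^2\le\frac{2(F(\theta_0)-\inf F)}{\eta T}+\varepsilon^2$$
with probability at least $1-p$. They can be computed from either

- (a) $O(\kappa^6\lambda^4\varepsilon^{-2}\log(2T/p))$ new policies per iteration, or
- (b) $C_\lambda\kappa^6\varepsilon^{-2}\big(d\log(2\kappa T/\varepsilon)+\log(1/p)\big)$ policies in total, drawn uniformly before the first iteration, where $C_\lambda$ depends only on $\lambda$.

The floor $C_{\rm loc}^2e^{-2\lambda\Delta_{\min}}$ of the earlier analysis is thus replaced by any chosen accuracy. Appendix D proves Theorems 3 and 4.

## 5 CASE STUDY I: SHARPNESS OF THE ERROR BOUND

Both lower bounds use one family of one-step games, with $d=1$ and $\theta=0$. Each policy of player 1 has a type $a\in\{0,1\}$, and each policy of player 2 has a type $b\in\{-1,1\}$. For constants $\bar p$ and $\omega$, set
$$U_1=(a-\bar p-\theta)b,\qquad U_2=(\omega(a-\bar p)+\theta)b,\qquad f=b. \tag{2}$$
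Type $1$ will make up a fraction of order $\lambda^{-2}$ of $\Pi_1$. The gradient is very sensitive to the equilibrium probability of this rare type.

**Theorem 5 (Sharpness of Theorem 1):** There is a universal $c>0$ with the following property. For all $\lambda\ge4$, $\kappa\ge1$, and $0<\delta\le c/(\kappa\lambda)^2$, some game satisfying Assumption 1 has a restricted QRE with $\kappa(\sigma_{\mathcal S})\le\kappa$ and omitted mass at most $\delta$ for which the two gradients in Theorem 1 differ by at least $c\kappa^3\lambda^3\delta$. For $\kappa=1$ the game is zero-sum.

For $\lambda\ge4$, the worst error over zero-sum games with omitted mass at most $\delta$ is therefore $\Theta(\min\{\lambda,\lambda^3\delta\})$ for every $\delta>0$.

## 6 CASE STUDY II: A LOWER BOUND ON THE NUMBER OF POLICIES

Consider any adaptive randomized algorithm that obtains policies from the oracle of Section 4.3. It may evaluate $U_i$, $f$, and their derivatives on generated policies for free, at any $\theta$.

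**Theorem 6 (Oracle Lower Bound):** There is a universal $c>0$ with the following property. For all $\lambda\ge4$, $\kappa\ge1$, and $0<\varepsilon\le c\kappa\lambda$, there is a family of games satisfying Assumption 1 such that:

- each game has a unique full QRE $\sigma_\Pi$ minimizing $|F|$, this QRE is at most twice the uniform profile, and $\kappa(\sigma_\Pi)\le\kappa$;
- estimating $G(\sigma_\Pi)$ within $\varepsilon$ with probability $2/3$ on every game of the family takes at least $c\kappa^6\lambda^4/\varepsilon^2$ oracle calls in the worst case.

For $\kappa=1$ the games are zero-sum.

This matches Theorem 3 for zero-sum games. In general, it has the same order as the sample size given by Theorem 2 for $B=2$ and $\varepsilon\le1$. Appendix E proves Theorems 5 and 6.

## 7 CONCLUSION

We determined the worst-case error of the restricted QRE gradient and, for zero-sum games, the number of policies needed to estimate the full gradient. Outside monotone games, the guarantees are local: they identify the matching equilibrium but give no algorithm to locate it. Theorem 3 needs logit responses, whereas standard PSRO trains best responses. We do not treat inexact oracles or rollout noise, and we do not claim that the total cost in Theorem 4 is optimal.

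## REFERENCES

Anonymous. Optimizing mechanism parameters for Markov games under policy-space equilibrium constraints. Submitted to ICLR 2027, 2026.

P. M. Anselone. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Prentice-Hall, 1971.

A. Dziwoki and R. Horčík. Perturbing best responses in zero-sum games. arXiv:2511.12523, 2025.

M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

J. Hofbauer and W. Sandholm. On the global convergence of stochastic fictitious play. *Econometrica*, 2002.

M. Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*, 2017.

C. K. Ling, F. Fang, and J. Z. Kolter. What game are we playing? End-to-end learning in normal and extensive form games. *IJCAI*, 2018.

R. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. *EC*, 2003.

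D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.

R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 1995.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Osawa. Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539, 2026.

P. Rigollet and A. Stromme. On the sample complexity of entropic optimal transport. *Annals of Statistics*, 2025.

S. Sokota et al. A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*, 2023.

J. Wang et al. Differentiable arbitrating in zero-sum Markov games. *AAMAS*, 2023.

B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.

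Z. Zheng, I. King, and S. Lu. Bilevel optimization over saddle points of zero-sum Markov games. *ICML*, 2026. arXiv:2605.26654.

## A PROOF OF PROPOSITION 1

If a signed measure $\zeta$ has mass zero on each block, separable terms cancel, and
$$\lambda\langle\zeta,k\zeta\rangle=\lambda\zeta_1^\top(U_1+U_2)\zeta_2\le\gamma\big(\|\zeta_1\|_1^2+\|\zeta_2\|_1^2\big). \tag{3}$$
Taking $\zeta=\sigma P_\sigma u$ gives $\langle\sigma u,\mathcal J_\sigma u\rangle\le\gamma\|u\|_\sigma^2$. Hence $\kappa(\sigma)\le1/(1-\gamma)$.

An $m$-QRE exists by Brouwer's theorem. For two of them, put $\zeta=\sigma-\sigma'$. Pinsker's inequality gives $\sum_i\|\zeta_i\|_1^2\le\langle\zeta,\log(\sigma/\sigma')\rangle=\lambda\langle\zeta,k\zeta\rangle$, so (3) forces $\zeta=0$. □

## B PROOF OF THEOREM 1 (GRADIENT ERROR WITHOUT GAP OR CONTRACTION)

### B.1 PRELIMINARY LEMMAS

For a kernel $A$ and a measure $\mu\ge0$, let $A_\mu$ be the operator $u\mapsto A(\mu u)$ on $L^2(\mu)$. Its norm is at most the Hilbert–Schmidt norm $\|A\|_{\mu\otimes\mu}$.

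Fix a QRE $\sigma$, for any weights, with $\kappa(\sigma)\le\kappa$. For $a\in\Pi_i$ and $b\notin\Pi_i$, define
$$M(a,b)=\lambda\big[k(a,b)-k\sigma(a)-k^\top\sigma(b)+\langle\sigma_i,k\sigma\rangle\big],$$
and let $M$ vanish within blocks. Then $|M|\le4\lambda$, $M\sigma_i=M^\top\sigma_i=0$, and $M_\sigma=\mathcal J_\sigma$.

Extend $w$ to all of $\Omega$ by the formula $w=\lambda P_\sigma\dot k\sigma+M(\sigma w)$. The function $W=\kappa\lambda+|w|$ satisfies
$$\|W\|_\sigma\le C\kappa\lambda,\qquad \max_\Omega W\le C\kappa\lambda^2. \tag{4}$$

Now take other weights $m$ and a measure $\nu\ge0$ with $\mathsf N(\nu)=\Phi_m(\sigma)$. Put $\xi=\nu-\sigma$. For any profile $\sigma'$, the functions $M\sigma'$ and $\lambda k(\sigma'-\sigma)$ differ by a constant on each block. The $m$-QREs are therefore the solutions of
$$\sigma'=\mathsf N(\nu e^s),\qquad s=M\sigma'. \tag{5}$$
In Lemmas 1 and 2, $\|\cdot\|_\infty$ is taken over the support of $\nu$, and $\lesssim$ hides constants depending only on $C_0$.

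**Lemma 1** For each $C_0\ge1$ there are $c_0,c>0$ with the following property. Suppose that $R=(I-M_\nu)^{-1}$ exists, that $\|R\|_{L^2(\nu)}\le C_0\kappa$, and that
$$\beta:=\|M\xi\|_\nu+\|M^\top\xi\|_\nu+\sum_i|\xi(\Pi_i)|\le\frac c{\kappa^2\lambda},\qquad\|M\xi\|_\infty\le\frac c\kappa. \tag{6}$$
Then exactly one $m$-QRE $\sigma'$ is $(c_0/\kappa)$-adjacent to $\sigma$, and:

- (a) $r=\sigma'/\nu$ takes values in $[\frac12,2]$, and $\|r-1\|_\nu\lesssim\kappa\beta$;
- (b) $\kappa(\sigma')\lesssim\kappa$;
- (c) for $s=M\sigma'$ and every function $s_1$,
$$\|e^s-1-s_1\|_\nu\lesssim\|RM\xi-s_1\|_\nu+\kappa\|s_1^2\|_\nu+\kappa^3\beta^2.$$

*Proof.* Let $\psi(s)=e^s-1-s$, and let $Z(s)$ equal $\langle\nu_{-i},e^s\rangle$ on $\Pi_i$. Equation (5) reads $Z(s)s=M(\nu e^s)$. Since $M\nu=M\xi$ and $RM_\nu=R-I$, it is equivalent to
$$s=\Gamma(s):=RM\xi+(R-I)\psi(s)-R\big[(Z(s)-1)s\big]. \tag{7}$$
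Put $\rho=4c_0/\kappa$. We choose $c_0$ small in terms of $C_0$, and then $c$ small in terms of both.

**Step 1: Existence.** Let $\|u\|_*=\|u\|_\infty+\lambda\|u\|_\nu$. The identity $Ru=u+M_\nu Ru$ gives
$$\|Ru\|_*\lesssim\|u\|_\infty+\kappa\lambda\|u\|_\nu. \tag{8}$$
If $\|s\|_\infty,\|\tilde s\|_\infty\le\rho$, then pointwise
$$|\psi(s)-\psi(\tilde s)|\le2\rho|s-\tilde s|,\qquad|Z(s)-1|\lesssim\beta+\|s\|_\nu,\qquad|Z(s)-Z(\tilde s)|\lesssim\|s-\tilde s\|_\nu .$$
On this set, $\Gamma$ therefore has Lipschitz constant $O(\kappa(\rho+\beta))\le\frac12$ in both $\|\cdot\|_\nu$ and $\|\cdot\|_*$.

By (6) and (8), $\|\Gamma(0)\|_*\lesssim c/\kappa$, so $\|\Gamma(0)\|_*\le\rho/16$. Banach's theorem gives a fixed point with $\|s\|_*\le\rho/8$. It satisfies $\|s\|_\nu\le2\|\Gamma(0)\|_\nu\lesssim\kappa\beta$, and the corresponding $\sigma'$ is $(\rho/4)$-adjacent to $\sigma$. Since $r=e^s/\langle\nu_i,e^s\rangle$ on $\Pi_i$, part (a) follows.

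**Step 2: Uniqueness.** If an $m$-QRE $\sigma''$ is $(\rho/4)$-adjacent to $\sigma$, then $s''=M\sigma''$ oscillates by at most $\rho/2$ on each block of the support of $\nu$. Also
$$|\langle\nu_i,s''\rangle|=|\langle\sigma''_{-i},M^\top\xi\rangle|\lesssim\beta.$$
Thus $\|s''\|_\infty\le\rho$, and the contraction gives $s''=s$.

**Step 3: Part (b).** Let $M'$ be the analogue of $M$ at $\sigma'$. For $a\in\Pi_i$ and $b\notin\Pi_i$,
$$M'(a,b)-M(a,b)=-s(a)-M^\top\sigma'(b)+\langle\sigma'_i,s\rangle .$$
Here $\|M^\top\sigma'\|_\nu\lesssim\beta+\lambda\|r-1\|_\nu\lesssim\kappa\lambda\beta$. With respect to $\nu$, the operator $\mathcal J_{\sigma'}-M_\nu$ has kernel $M'(a,b)r(b)-M(a,b)$. Its Hilbert–Schmidt norm is $\lesssim\kappa\lambda\beta\le c/\kappa$. A Neumann series bounds $(I-\mathcal J_{\sigma'})^{-1}$ by $2C_0\kappa$ on $L^2(\nu)$. Part (a) transfers the bound to $L^2(\sigma')$.

**Step 4: Part (c).** Put $v=s-s_1$. Then $0\le\psi(s)\le s^2\le s_1^2+2\rho|v|$ and $\|(Z(s)-1)s\|_\nu\lesssim\kappa^2\beta^2$. Equation (7) gives
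$$\|v\|_\nu\le\|RM\xi-s_1\|_\nu+O\big(\kappa\|s_1^2\|_\nu+\kappa\rho\|v\|_\nu+\kappa^3\beta^2\big).$$
Absorb the term $\kappa\rho\|v\|_\nu$ into the left side, and use $e^s-1-s_1=v+\psi(s)$. □

Let $g(a,b)=\frac12\dot f(a,b)+f(a,b)w(b)$. Let $\mathcal T$ consist of the six kernels
$$\dot k(a,b),\quad k(a,b)w(b),\quad\mathbf 1_{\Pi_1}(b)w(b),\quad\mathbf 1_{\Pi_2}(b)w(b),\quad g(a,b),\quad(g\sigma)(b).$$
They do not depend on $m$, and each $\phi\in\mathcal T$ satisfies $|\phi(a,b)|\le CW(b)$.

**Lemma 2** In the setting of Lemma 1, let $\zeta=\sigma'-\sigma$ and $\mathcal E=\max_{\phi\in\mathcal T}\|\phi\zeta\|_\nu$. Then $|G(\sigma')-G(\sigma)|\lesssim\kappa\lambda\mathcal E$.

*Proof.* Let $w'$ solve (1) at $\sigma'$, and put $\hat w=P_{\sigma'}w$. Since $\langle\sigma_i,w\rangle=0$, we have $\hat w=w-\langle\zeta_i,w\rangle$ on $\Pi_i$. Also $\hat w=\lambda P_{\sigma'}[\dot k\sigma+k(\sigma w)]$. Subtracting gives
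$$(I-\mathcal J_{\sigma'})(w'-\hat w)=\lambda P_{\sigma'}\Big[\dot k\zeta+k(\zeta w)-\sum_i\langle\zeta_i,w\rangle\,k\sigma'_i\Big].$$
By Lemma 1(a,b), $\|w'-w\|_{\sigma'}\lesssim\kappa\lambda\mathcal E$. The claim now follows from
$$G(\sigma')-G(\sigma)=\big\langle\sigma',f(\sigma'(w'-w))\big\rangle+\langle\sigma',g\zeta\rangle+\langle\zeta,g\sigma\rangle.\qquad□$$

### B.2 PROOF OF THEOREM 1

Take $\sigma=\sigma_{\mathcal S}$ and $m\equiv1$. On $\Pi_i$, set $\nu(a)=e^{\lambda k\sigma(a)}/\sum_{b\in\mathcal S_i}e^{\lambda k\sigma(b)}$. Then $\xi$ is nonnegative, vanishes on $\mathcal S$, and has total mass $\delta$.

On $L^2(\nu)=L^2(\sigma)\oplus L^2(\xi)$, the operator $M_\nu$ differs from $\mathcal J_\sigma\oplus0$ by $O(\lambda\sqrt\delta)$ in Hilbert–Schmidt norm. Also $\beta+\|M\xi\|_\infty\lesssim\lambda\delta$. When $\kappa^2\lambda^2\delta$ is small, Lemma 1 therefore applies with $C_0=2$.

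By (4), $\|W\|_\nu^2\lesssim\kappa^2\lambda^2+\delta\kappa^2\lambda^4\lesssim\kappa^2\lambda^2$. Since $\zeta=\xi+\nu(r-1)$,
$$\mathcal E\lesssim\delta\max W+\|W\|_\nu\|r-1\|_\nu\lesssim\kappa^2\lambda^2\delta .$$
Lemma 2 gives the first claim.

In a monotone game, both gradients have norm at most $3\kappa\lambda$. This is $O(\kappa^3\lambda^3\delta)$ whenever $\delta>c/(\kappa\lambda)^2$, which proves the second claim. □

### B.3 RECOVERING THE EARLIER BOUND

Anonymous (2026) works with a unique full QRE, and the hypotheses there give response Jacobians of $\ell_1$ norm at most $L<1$ at both equilibria. For $u=P_\sigma u$, this implies $\|\mathcal J_\sigma u\|_{L^1(\sigma)}\le L\|u\|_{L^1(\sigma)}$. We also have $\|\mathcal J_\sigma u\|_\sigma\le\lambda\|u\|_{L^1(\sigma)}$.

Summing the Neumann series gives $\kappa(\sigma)\le\kappa:=1+2\lambda/(1-L)$ at both equilibria. The two cases in B.2 then bound the error by $C\kappa^3\lambda^3(|\mathcal R_1|+|\mathcal R_2|)e^{-\lambda\Delta}$.

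## C PROOF OF THEOREM 2 (GRADIENT ERROR OF A SAMPLED SET)

### C.1 PRELIMINARY LEMMAS

Take $\sigma=\sigma_\Pi$, which has full support, and assume $K\ge\kappa^4\lambda^4$. Hidden constants now depend only on $B$. We write $X\lesssim_Px$ if, for every $p>0$, $X\le Cx$ holds with probability at least $1-p$ for some $C=C(B,p)$. Each such bound below follows from a moment bound and Markov's inequality.

List the draws as $a_1,\dots,a_{2K}$, with $a_j\in\Pi_{i(j)}$. Put
$$\alpha=\frac{\sigma}{Kq}\le\frac BK,\qquad\nu^j=\alpha(a_j)\mathbf 1_{a_j},\qquad\xi^j=\nu^j-\frac{\sigma_{i(j)}}K,\qquad\nu=\sum_j\nu^j .$$
Then $\mathsf N(\nu)=\Phi_m(\sigma)$, and $\xi=\sum_j\xi^j$ is a sum of independent centered measures.

Write $A[\mu]A'$ for the kernel $A\operatorname{diag}(\mu)A'$. Define the kernel $H$ by $I+H_\sigma=(I-M_\sigma)^{-1}$, so that $H=M+M[\sigma]H$. Its columns and rows are obtained from those of $M$ by applying $(I-M_\sigma)^{-1}$ and its adjoint. Hence
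$$H\sigma_i=0,\qquad\|H_\sigma\|\le2\kappa,\qquad\|H(a,\cdot)\|_\sigma+\|H(\cdot,a)\|_\sigma\lesssim\kappa\lambda,\qquad|H|\lesssim\kappa\lambda^2. \tag{9}$$
We will approximate $s$ by $s_1=H\xi$. Put $\bar H(a)=\alpha(a)H(a,a)$, so that $|\bar H|\lesssim\kappa\lambda^2/K$.

**Lemma 3** Let $u$ be a fixed, possibly vector-valued, function on $\Omega$.

- (a) Conditionally on any values of at most two draws,
$$\big(\mathbb E|\langle\xi,u\rangle|^4\big)^{1/4}\lesssim\|u\|_\sigma/\sqrt K+\max|u|/K.$$
- (b) Conditionally on any value of at most one draw, $Y(u)=\langle\xi,us_1\rangle-\langle\nu,u\bar H\rangle$ satisfies
$$\big(\mathbb E|Y(u)|^2\big)^{1/2}\lesssim\kappa\lambda\max|u|/K.$$

*Proof.* (a) Each $X_j=\langle\xi^j,u\rangle$ is $O(\max|u|/K)$, which handles the conditioned draws. The others satisfy $\mathbb E|X_j|^2\le B\|u\|_\sigma^2/K^2$. Apply to them the inequality $\mathbb E|\sum X_j|^4\le\sum\mathbb E|X_j|^4+3(\sum\mathbb E|X_j|^2)^2$.

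(b) Assume $\max|u|=1$. By (9), $s_1=\sum_lH\nu^l$, the summands are centered, and $\|H\nu^l\|_\sigma\lesssim\kappa\lambda/K$. Write $\langle\xi,us_1\rangle=\sum_{j,l}X_{jl}$ with $X_{jl}=\langle\xi^j,uH\nu^l\rangle$. The diagonal terms sum to
$$\langle\nu,u\bar H\rangle-K^{-1}\sum_j\langle\sigma_{i(j)},uH\nu^j\rangle=\langle\nu,u\bar H\rangle+O(\kappa\lambda/K).$$

For distinct unconditioned indices $j,l$, the term $X_{jl}$ is centered in each of its two variables and has second moment $O(\kappa^2\lambda^2/K^4)$. Terms with different unordered pairs are orthogonal. Their sum thus has second moment $O(\kappa^2\lambda^2/K^2)$.

Finally, let $n$ be the conditioned index, if there is one. The sum $\sum_{j\ne n}X_{jn}$ has independent centered terms and second moment $O(\kappa^2\lambda^2/K^3)$. The same bound holds for $\sum_{l\ne n}X_{nl}$ by Minkowski's inequality. Indeed, $\|\xi^n\|_1\lesssim1/K$, and $\sum_{l\ne n}H\nu^l(b)$ has second moment $O(\kappa^2\lambda^2/K)$ for every $b$. □

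To integrate these bounds against the random measure $\nu$, expand $\nu=\sum_j\nu^j$ and condition on the draws being integrated. If a random function $X\ge0$ has all the corresponding conditional means bounded by a deterministic function $x$, then
$$\mathbb E\langle\nu,X\rangle\le\langle\sigma,x\rangle,\qquad\mathbb E\langle\nu\otimes\nu,X\rangle\le\langle\sigma\otimes\sigma,x\rangle+\frac{2B}K\max x, \tag{10}$$
for functions of one and two variables respectively.

**Lemma 4** For each $p>0$ there are $C_0,C$, depending only on $B$ and $p$, such that $K\ge C\kappa^4\lambda^4$ implies $\|(I-M_\nu)^{-1}\|\le C_0\kappa$ with probability at least $1-p$.

*Proof.* Let $E_1=M[\xi]H$, $E_2=H[\xi]H^\top$, and $E_3=H^\top[\xi]H$. Lemma 3(a), (9), and (10) give $\|E_1\|_{\nu\otimes\nu}\lesssim_P\kappa\lambda^2/\sqrt K$. Next,
$$\sum_{a,a'}\sigma(a)\sigma(a')\|H(a,\cdot)H(a',\cdot)\|_\sigma^2=\sum_b\sigma(b)\|H(\cdot,b)\|_\sigma^4\lesssim\kappa^4\lambda^4,$$
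and likewise for $H^\top$. The same tools therefore give
$$\mathbb E\|E_2\|_{\nu\otimes\nu}^2+\mathbb E\|E_3\|_{\sigma\otimes\sigma}^2\lesssim\kappa^4\lambda^4/K+\kappa^4\lambda^8/K^2\lesssim\kappa^4 .$$

Define $V:L^2(\sigma)\to L^2(\nu)$ by $Vu=H(\sigma u)$. Then
$$V^*V=H_\sigma^*H_\sigma+(E_3)_\sigma,\qquad H_\nu H_\nu^*=VV^*+(E_2)_\nu .$$
The first identity gives $\|V\|\lesssim_P\kappa$, and the second then gives $\|H_\nu\|\lesssim_P\kappa$. Finally,
$$(I-M_\nu)(I+H_\nu)=I-(E_1)_\nu .$$
For large $C$ we have $\|(E_1)_\nu\|\le\frac12$ with the required probability. The space is finite-dimensional, so $I-M_\nu$ is then invertible, with inverse of norm at most $2(1+\|H_\nu\|)$. □

### C.2 PROOF OF THEOREM 2

We use a fixed number of probabilistic bounds, and choose their failure probabilities to sum to at most $0.05$.

**Step 1: The equilibrium.** By Lemma 3(a) and (10), $\beta\lesssim_P\lambda/\sqrt K$. Also $\mathbb E\sum_j|M\xi(a_j)|^4\lesssim\lambda^4/K$, so $\max_j|M\xi(a_j)|\lesssim_P\lambda K^{-1/4}$. For $K\ge C\kappa^4\lambda^4$ with $C$ large, these bounds imply (6). Together with Lemma 4, they let us apply Lemma 1, which gives existence, uniqueness, and regularity of $\sigma'$.

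**Step 2: Linearization.** The identity $H=M+M[\sigma]H$ gives $(I-M_\nu)s_1=M\xi-M(\xi s_1)$. With $y(a)=Y(M(a,\cdot))$, we have $M(\xi s_1)=y+M_\nu\bar H$. Thus
$$RM\xi-s_1=Ry+(R-I)\bar H .$$
Lemma 3 and (10) give $\|y\|_\nu\lesssim_P\kappa\lambda^2/K$ and $\|s_1^2\|_\nu\lesssim_P\kappa^2\lambda^2/K$. By Lemma 1(c), the remainder $z=e^s-1-s_1$ satisfies
$$\|z\|_\nu\lesssim\kappa^3\lambda^2/K\le\kappa/\sqrt K. \tag{11}$$

**Step 3: Test kernels.** Let $\phi$ be a fixed kernel with $|\phi(a,b)|\le CW(b)$. Decompose
$$\phi(\nu e^s-\sigma)=\phi\xi+(\phi[\sigma]H)\xi+\phi(\xi s_1)+\phi(\nu z).$$
Note that $\|W\|_\nu\lesssim_P\kappa\lambda$. Using (4), (9), and (10), we bound the four terms in $L^2(\nu)$.

- The first is $\lesssim_P\kappa\lambda/\sqrt K+\kappa\lambda^2/K$, by Lemma 3(a).
- The rows of $\phi[\sigma]H$ have $L^2(\sigma)$ norm $O(\kappa^2\lambda)$ and entries $O(\kappa^2\lambda^2)$. By Lemma 3(a), the second is $\lesssim_P\kappa^2\lambda/\sqrt K+\kappa^2\lambda^2/K$.
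- At $a$, the third equals $Y(\phi(a,\cdot))+\phi(\nu\bar H)(a)$. By Lemma 3(b), it is $\lesssim_P\kappa^2\lambda^3/K$.
- The fourth is $\lesssim\|W\|_\nu\|z\|_\nu\lesssim\kappa^2\lambda/\sqrt K$, by (11).

Since $K\ge\lambda^4$, the total is $O(\kappa^2\lambda/\sqrt K)$.

Apply this to the kernels in $\mathcal T$ and to the two kernels $\kappa\lambda\mathbf 1_{\Pi_i}(b)$. The latter give $|\langle\nu_i,e^s\rangle-1|\lesssim\kappa/\sqrt K$, and hence $|\sigma'-\nu e^s|\lesssim(\kappa/\sqrt K)\nu$. It follows that $\mathcal E\lesssim\kappa^2\lambda/\sqrt K$. Lemma 2 completes the proof. □

## D PROOFS OF THEOREMS 3 AND 4

### D.1 PRELIMINARY LEMMA

Let $\sigma=\sigma_\Pi$ and $q^t=\Phi(\tau_t)$. Relative entropies are summed over the two blocks.

**Lemma 5** The quantity $D_t=\mathrm{KL}(\sigma\|q^t)$ satisfies $\mathbb ED_t\le16\kappa^2\lambda^2/(t+2\kappa)$.

*Proof.* Put $h_t=\lambda k(\tau_t-\sigma)$. Then $q^t=\mathsf N(\sigma e^{h_t})$ and $D_t=\sum_i\log\langle\sigma_i,e^{h_t}\rangle-\langle\sigma,h_t\rangle$.

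We have $h_{t+1}=h_t+\eta_tu_t$, where $|u_t|\le2\lambda$ and $u_t$ has conditional mean $\lambda k(q^t-\sigma)-h_t$. Hoeffding's lemma gives
$$D_{t+1}\le D_t+\eta_t\langle q^t-\sigma,u_t\rangle+4\lambda^2\eta_t^2 .$$
Now $\langle q^t-\sigma,h_t\rangle=D_t+\mathrm{KL}(q^t\|\sigma)$. By (3) and Pinsker's inequality, $\lambda\langle q^t-\sigma,k(q^t-\sigma)\rangle$ is at most $\gamma$ times this quantity. With $n=t+2\kappa$, we obtain
$$\mathbb ED_{t+1}\le(1-2/n)\,\mathbb ED_t+16\kappa^2\lambda^2/n^2 .$$
The claim follows by induction from $D_0\le8\lambda$, using $(n-1)/n^2\le1/(n+1)$. □

### D.2 PROOF OF THEOREM 3

By Lemma 5 and the inequalities of Markov and Pinsker, $|\lambda k(q^K-\sigma)|\le\frac12$ on all of $\Omega$ with probability at least $0.99$. Condition on such a warm start.

Let $h=\lambda k(\tau-\sigma)$ and $\mathcal B=\{a:|h(a)|>1\}$. By Hoeffding's inequality, each policy lies in $\mathcal B$ with probability at most $2e^{-K/(8\lambda^2)}$.

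The last stage samples from $q=\mathsf N(\sigma e^h)$, with weights proportional to $1/q$ on each block. Let $\tilde q=\mathsf N(\sigma e^{h\mathbf 1_{\Omega\setminus\mathcal B}})$. Then $\sigma\le e^2\tilde q$ and $q,\tilde q\le e^{4\lambda}\sigma$. Outside $\mathcal B$, the profiles $q$ and $\tilde q$ are proportional on each block.

The two weighted samples can therefore be coupled to agree, up to irrelevant blockwise factors, except with probability $K(q(\mathcal B)+\tilde q(\mathcal B))$. The expectation of this quantity is at most $8Ke^{4\lambda-K/(8\lambda^2)}$, which is below $0.01$ when $K\ge C\lambda^4$ with $C$ large.

Given $\tau$, apply Theorem 2 to $\tilde q$ with $B=e^2$. By Proposition 1, its equilibrium is the one the procedure computes. The total failure probability is at most $0.07$. □

### D.3 PROOF OF THEOREM 4

We use the median selection of Nemirovski & Yudin (1983). Among $n$ independent estimates, choose one that minimizes the radius of a ball around it containing more than half of them. If more than half are within $\varepsilon/6$ of the truth, the chosen one is within $\varepsilon/2$. When each estimate succeeds with probability at least $0.9$, this fails with probability $e^{-\Omega(n)}$.

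For (a), apply Theorem 3 with $n=O(\log(2T/p))$ fresh runs at each iteration.

For (b), every restricted gradient has norm at most $3\kappa\lambda$, so the iterates stay within $3\kappa\lambda T/L_{\rm up}$ of $\theta_0$. This ball has an $\varepsilon/(2L_{\rm up})$-net of size at most $(1+12\kappa\lambda T/\varepsilon)^d$. Draw $n$ independent uniform policy sets once, each of size $O_\lambda(\kappa^6/\varepsilon^2)$. By Theorem 2 with $B=e^{2\lambda}$ and a union bound, taking
$$n=O\big(d\log(1+12\kappa\lambda T/\varepsilon)+\log(1/p)\big)$$
gives accuracy $\varepsilon/2$ at all net points simultaneously. Let $\hat g_t$ be the estimate at the net point nearest to $\theta_t$.

In both cases, with probability at least $1-p$, $|\hat g_t-\nabla F(\theta_t)|\le\varepsilon$ for all $t<T$. Smoothness and $\eta\le1/L_{\rm up}$ then give $F(\theta_{t+1})\le F(\theta_t)-\frac\eta2|\nabla F(\theta_t)|^2+\frac\eta2\varepsilon^2$. Summing over $t$ proves the theorem. □

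## E PROOFS OF THEOREMS 5 AND 6

### E.1 PRELIMINARY LEMMA

In (2), choose a rational $\bar p\in(0,\frac14]$ with $v:=\lambda^2\bar p(1-\bar p)\in[1,2]$. We use two choices of $\omega$:

- the zero-sum choice $\omega=-1$, with $\chi=1/(1+v)$;
- the choice $\omega=(1-1/\chi)/v$, for a given $\chi\ge2$.

In both cases Assumption 1 holds, $1-\omega v=1/\chi$, $\chi\ge\frac13$, and $\frac12\le|\omega|v\le2$.

Let the ratio of the numbers of type $1$ and type $0$ policies be $e^\ell\bar p/(1-\bar p)$. Let the ratio for types $+1$ and $-1$ be $e^{2h}$. A QRE is uniform within each type. Describe it by $t=\mathbb Eb=F$ and $p=\mathbb Ea$, and define $z$ by $p/(1-p)=e^z\bar p/(1-\bar p)$. The equilibrium equations are
$$z=\ell+\lambda t,\qquad\operatorname{artanh}t=h+\lambda\omega(p-\bar p)+\lambda\theta. \tag{12}$$
Differentiating in $\theta$ gives
$$G=\lambda/D,\qquad D=(1-t^2)^{-1}-\omega\lambda^2p(1-p).$$
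The *base game* $\ell=h=0$ has the QRE $z=t=0$, with gradient $G_0=\lambda\chi$.

**Lemma 6** There are universal $c_1,C_1>0$ such that every QRE with $|t|\le|z|\le c_1/\chi$ satisfies
$$\frac1{2\chi}\le D\le\frac2\chi,\qquad|G-G_0|\asymp\lambda\chi^2|z|,\qquad\kappa(\sigma)\le C_1\chi .$$

*Proof.* The second and third derivatives of the logistic function are bounded in absolute value by the first. The first changes by a factor of at most $e^{|z|}$ under a shift by $z$. Hence, with universal constants,
$$\lambda^2(p-\bar p)=vz+O(z^2),\qquad D=1/\chi-\omega v(1-2\bar p)z+O(z^2). \tag{13}$$
Since $\frac14\le|\omega v(1-2\bar p)|\le2$, the first two claims follow for small $c_1$.

The operator $\mathcal J_\sigma$ vanishes on the orthogonal complement of the functions $a-p$ on $\Pi_1$ and $b-t$ on $\Pi_2$. In the normalized basis given by these two functions,
$$I-\mathcal J_\sigma=\begin{pmatrix}1&-x\\-\omega x&1\end{pmatrix},\qquad x^2=\lambda^2p(1-p)(1-t^2)=O(1).$$
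The determinant is $(1-t^2)D\asymp1/\chi$, which proves the last claim. □

We may assume $C_1\ge1$. If $\kappa\ge2C_1$, take $\chi=\kappa/C_1$. Otherwise take the zero-sum choice, for which $\kappa(\sigma)=1$. In both cases $\chi\asymp\kappa$, and the equilibria of Lemma 6 satisfy $\kappa(\sigma)\le\kappa$.

### E.2 PROOF OF THEOREM 5

Let $\mathcal S$ form a base game. Choose a rational $\delta'\in[\delta/2,\delta]$ and add $\delta'|\mathcal S_1|$ omitted policies of type $1$, scaling the counts to be integers. All payoffs against the base equilibrium vanish. Thus the omitted mass is $\delta'$, and $\Phi(\sigma_{\mathcal S})$ is uniform.

The full game has $h=0$ and $\ell=\log(1+\delta'/\bar p)\asymp\lambda^2\delta$. Set $t=\tanh(\lambda\omega(p-\bar p))$. For $0\le z\le c_1/\chi$, (13) gives $|t|\le z$, and (12) reduces to
$$\ell=z-\lambda t=z/\chi+O(z^2).$$
After decreasing $c_1$ if necessary, the right side lies between $z/(2\chi)$ and $2z/\chi$. For small $c$, the intermediate value theorem therefore gives a solution $z\asymp\kappa\lambda^2\delta\lesssim c/\kappa$.

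At this QRE every payoff is $O(z/\lambda)$, so it is $O(z)$-adjacent to $\sigma_{\mathcal S}$. For small $c$ it is thus the QRE selected in Theorem 1. Lemma 6 gives $|G-G_0|\asymp\kappa^3\lambda^3\delta$. □

### E.3 PROOF OF THEOREM 6

Take $\ell=0$, so that $F=t=z/\lambda$. Equation (12) becomes
$$h=h(z):=\operatorname{artanh}(z/\lambda)-\lambda\omega(p-\bar p).$$
On $|z|\le c_1/\chi$, Lemma 6 gives $h'(z)=D/\lambda\asymp1/(\chi\lambda)$. The game with $h=h(z)$ thus has exactly one QRE in this interval, and this QRE uniquely minimizes $|F|$. Its ratio to the uniform profile is $e^{O(|z|)}\le2$.

Choose $z\asymp\varepsilon/(\lambda\chi^2)$ so that $|G-G_0|>2\varepsilon$ and $\tanh h(z)$ is rational. Then $0<h\lesssim\varepsilon/(\kappa^3\lambda^2)$. The family consists of this game and the base game, with $n$ policies per player and all assignments of types to labels. Here $n$ is a large integer for which all type counts are integers. Choose the assignment uniformly at random. An $\varepsilon$-accurate algorithm distinguishes the two games with probability at least $2/3$.

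Suppose it makes at most $Q$ calls. Reveal the type of every generated policy, after which evaluations carry no further information. The oracle is uniform within a type, so the probability of ever repeating a policy is $O(Q^2/(n\bar p))$. Up to an error that vanishes as $n\to\infty$, each call therefore returns a uniformly random fresh label together with a type.

Given the past, a call for player 1 has the same type distribution in both games. A call for player 2 returns type $+1$ with log-odds $y$ in the base game and $y+2h$ in the other, where $y\in[-\infty,\infty]$ is determined by the query. The relative entropy between these two distributions is at most $h^2/2$, because $\log(1+e^y)$ has second derivative at most $\frac14$.

By the chain rule and Pinsker's inequality, the transcripts have total variation distance at most $h\sqrt Q/2+o(1)$. Distinguishing the games requires distance at least $\frac13$. Taking $n$ large gives $Q\gtrsim h^{-2}\gtrsim\kappa^6\lambda^4/\varepsilon^2$. □
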